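# PACKING, COVERING AND PARTITIONING WITH BALANCED CONSTRAINT MATRICES IN NEARLY QUADRATIC EXPECTED TIME

Claude

*Autonomous unpublished manuscript*

A $0,\pm1$ matrix is balanced if every square submatrix with exactly two nonzeros in each row and column has entry sum divisible by four. We give two algorithms for 0-1 programs that mix packing, covering and partitioning constraints. The matrix is assumed balanced, with $m$ rows and $N$ nonzeros, and the weights are integers of absolute value at most $W$. The first algorithm is randomized, never errs, and uses $O(mN\log N\log(NW))$ arithmetic operations, square roots included, in expectation. The second is deterministic and slower, but still polynomial. It is a local search on a list of 0-1 vectors, and it only adds, subtracts and compares integers. Both rest on a proximity theorem that does not depend on subdeterminants.

## 1 INTRODUCTION

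Let $A$ be an $m\times n$ matrix with entries $0,\pm1$. The *literals* of row $i$ are $x_j$ for $a_{ij}=1$ and $1-x_j$ for $a_{ij}=-1$. Their sum $\ell_i(x)$ is the *load* of the row. Our subject is problem P:

$$\begin{aligned}\max\quad& wx\\ \text{s.t.}\quad&\ell_i(x)\le 1&&\text{for the packing rows,}\\ &\ell_i(x)\ge 1&&\text{for the covering rows,}\\ &\ell_i(x)=1&&\text{for the partitioning rows,}\\ &x\in\{0,1\}^n.\end{aligned}$$

For a 0-1 matrix, the loads are just the entries of $Ax$. We assume that $A$ has $N\ge2$ nonzeros and no zero row or column. The weights are integers with $|w_j|\le W$, where $W\ge1$.

Yannakakis [23] solved P by network methods when $A$ is restricted unimodular. Crama, Hammer and Ibaraki [11] extended this to strongly unimodular matrices, and explained how nonlinear 0-1 optimization leads to P. Another special class, the totally balanced matrices, admits a greedy algorithm for covering [15].

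All these matrices are balanced, and balancedness is where this line of work naturally ends. It holds exactly when the linear relaxation of P is integral for every submatrix and every choice of row types [4], [13], [8]. Balanced 0-1 matrices have a decomposition theorem [10]. However, it involves star cutsets, and we know of no way to turn it into an optimization algorithm. To our knowledge, the published polynomial algorithms for the whole class are those for general linear programming.

We prove two results for balanced $A$.

* P can be solved exactly in $O(mN\log N\log(NW))$ expected arithmetic operations (Proposition 9). For bipartite matching, $mN$ is the familiar product of vertices and edges in the bound for the Hungarian method.
* P can be solved in deterministic polynomial time by flipping bits in a list of 0-1 vectors and recolouring pairs of these vectors (Proposition 10). The word "combinatorial" has no agreed definition [1]. Our precise claim is that the algorithm uses these two moves, guided by prices computed with integer additions, subtractions and comparisons.

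For comparison, general linear programming methods take about $(m+n)^{\max\{\omega,\,2+1/18\}}$ operations [6], [16], where $\omega$ is the exponent of matrix multiplication, or about $(N+p^2)\sqrt p$ operations with $p=\min\{m,n\}$ [17]. If $m$, $n$ and $N$ have the same order, both bounds exceed $m^2$ by a polynomial factor, while ours exceeds it only by logarithms. The general methods remain better for dense matrices, and network flow problems can be solved much faster [22].

First-order methods come closest to our approach. The bounds of Hinder [14] require total unimodularity. Those of Cole, Hertrich, Tao and Végh [7] are polynomial in the circuit imbalance, which can be exponential even for sparse balanced matrices (see the Example in Section 3). The solvers of [2] give the optimal value of a pure packing or covering problem with unit weights in time comparable to ours. With general weights, their time for an exact value grows with that value.

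Section 2 collects the known facts that we need. Section 3 proves the proximity theorem and gives two ways to halve a duality gap. Section 4 assembles the algorithms.

## 2 REVIEW OF KNOWN RESULTS

Write $B=[0,1]^n$ and $s_i(x)=\ell_i(x)-1$. Let $d_j$ be the number of nonzeros in column $j$. We use $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. Note that $\sum_i|s_i(x)|\le N$ on $B$.

A *cell* is a subset of $B$ obtained by imposing, for each row $i$, either $s_i(x)\le0$ or $s_i(x)\ge0$. The cells cover $B$. The next result is due to Berge and to Fulkerson, Hoffman and Oppenheim for 0-1 matrices, and to Conforti and Cornuéjols in general.

**Proposition 1** [4], [13], [8] *If $A$ is balanced, then all vertices of all cells are 0-1 vectors.*

From now on, $A$ is balanced. A standard use of penalties merges the three row types into one. Let Q be the problem of minimizing

$$F(x)=cx+\sum_i u_i\,s_i(x)^-$$

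over $\{0,1\}^n$, where $c$ is an integer vector and the $u_i$ are positive integers. Denote its optimal value by $F^*$. At a 0-1 point, $s_i(x)^-$ is the product of the complemented literals of row $i$. So Q is itself a nonlinear 0-1 problem, and includes weighted maximum satisfiability for balanced formulas.

To reduce P to Q, let $U=1+\sum_j|w_j|$. Add to $-wx$ the term $Us_i^+$ for each packing or partitioning row, and $Us_i^-$ for each covering or partitioning row. Every infeasible 0-1 point now costs more than every feasible one. Since $s_i^+=s_i+s_i^-$, the resulting function has the form $F$ up to a constant, with $u_i\in\{U,2U\}$. Any minimizer either solves P or shows that P is infeasible.

A *price vector* is an element of $Y=\prod_i[0,u_i]$. Define

$$\Lambda(x,y)=cx-\sum_i y_is_i(x),\qquad \varphi(y)=\min_{x\in B}\Lambda(x,y),\qquad \gamma(y)=F^*-\varphi(y).$$

Since $F(x)=\max_{y\in Y}\Lambda(x,y)$, the *gap* $\gamma$ is nonnegative on $Y$. It is also convex. A 0-1 minimizer of $\Lambda(\cdot,y)$ is read off the signs of $c-yA$ in $O(N)$ operations. If $z$ is such a minimizer for $y=u$, then

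$$\gamma(u)\le F(z)-\Lambda(z,u)=\sum_i u_is_i(z)^+\le Nu_{\max}.\tag{1}$$

Our first algorithm uses two more tools. One is the accelerated coordinate method of Lin, Lu and Xiao.

**Proposition 2** [18] *Let $f$ be differentiable on $R^n$, with $\partial_jf$ being $L_j$-Lipschitz in $x_j$. Suppose that $f(x)-\frac\sigma2\sum_jL_jx_j^2$ is convex, where $0<\sigma\le1$. From any $x^0\in B$, the method generates random points $x^k\in B$ with*

$$\mathbb E f(x^k)-\min_Bf\le2\,(1-\sqrt\sigma/n)^k\,\big(f(x^0)-\min_Bf\big).$$

*It stores two vectors $p,q$ and represents its points as $\theta p+q$ with $\theta$ a scalar. An iteration picks $j$ uniformly, evaluates $\partial_jf$ at one such point, and changes $p_j$ and $q_j$ with $O(1)$ further operations.*

The other is the isolation lemma [19]. If $v_1,\dots,v_n$ are independent and uniform in $\{1,\dots,2n\}$, then $vx$ has a unique minimizer on any given nonempty subset of $\{0,1\}^n$ with probability at least $1/2$.

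## 3 THE SCALING STEP

For $y\in Y$ and $\rho>0$, let

$$T(y,\rho)=\{\eta\in Y:\|\eta-y\|_\infty\le\rho\},\qquad h_\rho(x)=\max_{\eta\in T(y,\rho)}\Lambda(x,\eta).$$

Part (c) below is the proximity theorem. It can be read as a weighted counterpart of Hall's theorem for balanced hypergraphs [9], in which multipliers $0,\pm1$ suffice to certify infeasibility.

**Proposition 3** *Let $y\in Y$ and $\rho,g>0$.*

*(a) The function $h_\rho$ is affine on each cell.*

*(b) Every $z\in\{0,1\}^n$ satisfies $h_\rho(z)\ge\min\{F(z),\varphi(y)+\rho\}$.*

*(c) If $\gamma(y)\le g$, then some $y^*\in T(y,g)$ has $\gamma(y^*)=0$.*

**Proof.**

1. The set $T(y,\rho)$ is a product of intervals. The best $\eta_i$ is the lower end of its interval if $s_i(x)\ge0$, and the upper end if $s_i(x)\le0$. One $\eta$ therefore serves for a whole cell, which proves (a).

2. Start from $y$. Move each $y_i$ towards $0$ if $s_i(z)>0$, and towards $u_i$ if $s_i(z)<0$. Stop on arrival or after distance $\rho$. Each move increases $\Lambda(z,\cdot)$ by at least its length, because $s_i(z)$ is an integer. If all moving prices arrive, the final value is $F(z)$. Otherwise one of them has moved by $\rho$, and the final value is at least $\Lambda(z,y)+\rho\ge\varphi(y)+\rho$. This proves (b).

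3. If $\gamma(y)\le g$, then (b) gives $h_g\ge F^*$ at all 0-1 points. By (a) and Proposition 1, $h_g\ge F^*$ on $B$. The minimax theorem now yields $y^*\in T(y,g)$ with $\varphi(y^*)=\min_Bh_g\ge F^*$. □

**Example.** Estimates through subdeterminants cannot give (c). Take columns $p_0,\dots,p_t$, and $q_{k1},q_{k2},q_{k3}$ for $1\le k\le t$. For each $k$, take the four 0-1 rows with supports

$$\{p_{k-1},q_{k1}\},\quad\{p_{k-1},q_{k2}\},\quad\{p_{k-1},q_{k3}\},\quad\{p_{k-1},q_{k1},q_{k2},q_{k3},p_k\}.$$

In the bipartite graph of this matrix, every cycle stays within one group of four rows and uses its long row. So every cycle of length at least six has a chord, and the matrix is balanced. Each row and column has at most five ones. Yet the kernel is a line on which $p_k=2p_{k-1}$. Hence the circuit imbalance, the largest ratio between two nonzero entries of a support-minimal kernel vector, is $2^t$. By Cramer's rule, some subdeterminant is at least $2^t$ in absolute value. □

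We shall halve the gap repeatedly, in the tradition of scaling methods [12]. For the rest of this section, fix $y\in Y$ and $g>0$ with $\gamma(y)\le g$. Write $T=T(y,2g)=\prod_iT_i$ and $h=h_{2g}$, and let $y^*$ be as in Proposition 3(c). A pair $(x,y')\in B\times T$ is a *refinement* of $(y,g)$ if

$$h(x)\le\varphi(y')+g/4.\tag{2}$$

**Proposition 4** *Let $(x,y')$ be a refinement of $(y,g)$. Then $\gamma(y')\le g/4$. If $g=1$, then every representation of $x$ as a convex combination of 0-1 points of one cell puts weight at least $3/4$ on optimal solutions of Q.*

**Proof.** We have $h(x)\ge\Lambda(x,y^*)\ge F^*$, so (2) gives the first claim. Let $g=1$. By Proposition 3(b), $h\ge F^*$ at every 0-1 point, and $h\ge F^*+1$ at every nonoptimal one. Also $h(x)\le F^*+1/4$ by (2). The second claim follows because $h$ is affine on the cell. □

### 3.1 A fast refinement.

We regularize both arguments of $\Lambda$, as in the proximal method of multipliers [20]. The difficulty is that good solutions may load some rows far above 1, which makes a uniform regularization too expensive. A logarithmic barrier lets us give such rows less weight. Wice [22] also combines long barrier steps with a coordinate method, for network flows.

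Put $\kappa=32m$. We call $y$ *$g$-central* if $\gamma(y)\le g$, all $y_i$ are positive, and

$$\eta\in T(y,2g),\ \ \gamma(\eta)\le g\quad\Longrightarrow\quad \eta_i<\kappa y_i\ \text{ for all }i.\tag{3}$$

Assume that $y$ is $g$-central, and set

$$\mu=\frac g{16m},\qquad\delta=\frac1{32\kappa},\qquad r_i=\min\{g,\kappa y_i\},\qquad I_i=T_i\cap[0,\kappa y_i].$$

For real $s$, define

$$H_i(s)=\max_{t\in I_i,\ t>0}\Big\{-ts+\mu\ln t-\frac{\mu(t-y_i)^2}{2g^2}\Big\}.$$

The unique maximizer $\pi_i(s)$ is found by solving a quadratic equation and moving its positive root to the nearest point of $I_i$. The function $H_i$ is convex, with $H_i'=-\pi_i$. On $I_i$, the maximand has second derivative $-\mu/t^2-\mu/g^2\le-\mu/r_i^2$. Hence

$$\pi_i\text{ is Lipschitz with constant }r_i^2/\mu\le16mr_i.\tag{4}$$

With $\lambda$ ranging over the literals of row $i$, let

$$R(x)=\frac12\sum_ir_i\sum_\lambda\lambda(x)^2,\qquad f(x)=cx+\sum_iH_i(s_i(x))+\delta R(x).$$

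**Proposition 5** *Let $y$ be $g$-central, and let $x\in B$ satisfy*

$$\nabla f(x)\,(x-z)\le g/16\quad\text{for all }z\in B.\tag{5}$$

*Put $y_i'=\pi_i(s_i(x))$. Then $(x,y')$ is a refinement of $(y,g)$, and $y'$ is $(g/2)$-central.*

**Proof.**

1. For $\eta_i\in I_i$, the optimality of $y_i'$ gives
$$\Big(-s_i(x)+\frac\mu{y_i'}-\frac{\mu(y_i'-y_i)}{g^2}\Big)(\eta_i-y_i')\le0.$$
Moreover $(y_i'-y_i)(\eta_i-y_i')\le(\eta_i-y_i)^2/4\le g^2$. Summing over the rows and using $2\mu m=g/8$, we obtain
$$\Lambda(x,\eta)+\mu\sum_i\frac{\eta_i}{y_i'}\le\Lambda(x,y')+\frac g8\qquad\text{for all }\eta\in I=\prod_iI_i.\tag{6}$$

2. Let $E=\sum_ir_i\ell_i(x)$. Literals take values in $[0,1]$ on $B$, so every $z\in B$ satisfies
$$\nabla R(x)(z-x)=\sum_ir_i\sum_\lambda\lambda(x)\big(\lambda(z)-\lambda(x)\big)\le E.$$
We have $\nabla f(x)=c-y'A+\delta\nabla R(x)$. Applying (5) to a minimizer $z$ of $\Lambda(\cdot,y')$ therefore gives
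$$\Lambda(x,y')\le\varphi(y')+g/16+\delta E.\tag{7}$$

3. We bound $E$. The vector $\eta=y-r/\kappa$ lies in $I$, and
$$\Lambda(x,\eta)=\Lambda(x,y)+\frac{E-\sum_ir_i}\kappa\ge F^*-g+32\delta E-\frac g{32}.$$
By (6) and (7), the left side is at most $F^*+3g/16+\delta E$. Thus $31\delta E\le39g/32$, and so $\delta E\le g/16$. Combining (6) and (7) once more gives
$$\Lambda(x,\eta)+\mu\sum_i\frac{\eta_i}{y_i'}\le\varphi(y')+\frac g4\tag{8}$$
for all $\eta\in I$.

4. We extend (8) to $T$. By (3), $y^*\in I$, and (8) with $\eta=y^*$ shows that $\gamma(y')\le g/4$. Now (3) applies to $y'$ itself, so $y_i'<\kappa y_i$ for all $i$. The bounds $t\le\kappa y_i$ are therefore inactive. By concavity, $y_i'$ remains the maximizer when $I_i$ is replaced by $T_i$. Hence (6), and with it (8), holds for all $\eta\in T$. This implies (2).

5. The vector $y'$ is positive and has gap at most $g/4$. It remains to check (3) for $(y',g/2)$. Let $\eta'\in T(y',g)$ with $\gamma(\eta')\le g/2$, and put $\eta=(y^*+\eta')/2$. Since $\|\eta'-y\|_\infty\le3g$ and $\|y^*-y\|_\infty\le g$, we have $\eta\in T$. By convexity $\gamma(\eta)\le g/4$, so $\Lambda(x,\eta)\ge F^*-g/4$. Then (8) gives $\mu\eta_i/y_i'\le g/2$ for every $i$. Consequently,
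$$\eta_i'\le2\eta_i\le16m\,y_i'<\kappa y_i'.\qquad\square$$

**Proposition 6** *Given a $g$-central $y$, a point $x\in B$ satisfying (5) can be found in $O(mN\log N)$ expected arithmetic operations.*

**Proof.**

1. Let $D_j=\sum_i|a_{ij}|r_i$. The Hessian of $R$ is diagonal with entries $D_j$. By (4), Proposition 2 applies to $f$ with
$$L_j=17mD_j,\qquad\sigma=\frac\delta{17m}=\Theta(m^{-2}).$$
If $Ap$ and $Aq$ are maintained, an iteration on coordinate $j$ costs $O(d_j)$. Its expected cost is thus $O(N/n)$.

2. Start at a minimizer $x^0$ of $\Lambda(\cdot,y)$. On $B$, the $j$-th partial derivative of $f-\Lambda(\cdot,y)$ has absolute value at most $2gd_j+\delta D_j\le3gd_j$. Hence $f(x^0)-\min_Bf\le3gN$.

3. For $x,z\in B$, (4) shows that the derivative of $t\mapsto f(x+t(z-x))$ is Lipschitz with constant $17mgN^2$. Suppose that (5) fails for $x$ and $z$. Taking $t=1/(272mN^2)$, we get
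$$f(x)-\min_Bf\ge\frac{tg}{16}-\frac{17mgN^2t^2}2=\frac g{8704\,mN^2}.$$

4. By parts 2 and 3 and Markov's inequality, a run of $O(nm\log N)$ iterations ends at a point satisfying (5) with probability at least $1/2$. Condition (5) can be tested in $O(N)$ operations, since it concerns a linear function on a cube. We repeat the run until the test succeeds. □

### 3.2 A refinement by flips.

Here $y$ need not be central. The method is a form of local balancing, in the spirit of Awerbuch and Leighton [3]. Let $\nu$ be the least power of two with $\nu\ge8N$, and put

$$\tau=g/\nu,\qquad k=8m\nu.$$

We keep a list $z^1,\dots,z^k$ of 0-1 vectors, all initially equal to one minimizer of $\Lambda(\cdot,y)$. Let $X=\sum_tz^t$ and $S_i=\sum_ts_i(z^t)$. The current price $y_i'$ is the point of $T_i$ nearest to $y_i-\tau S_i$, and the current reduced costs are $\bar c=c-y'A$. A *flip* is one of the following moves:

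* If $\bar c_j<-\tau d_j$ and $X_j<k$, change bit $j$ of one vector from 0 to 1.
* If $\bar c_j>\tau d_j$ and $X_j>0$, change bit $j$ of one vector from 1 to 0.

**Proposition 7** *After $O(mN^3)$ flips, no flip is available. At that point, $(X/k,y')$ is a refinement of $(y,g)$.*

**Proof.**

1. Consider the potential
$$\Phi=cX+\sum_i\max_{\eta_i\in T_i}\Big\{-\eta_iS_i-\frac{(\eta_i-y_i)^2}{2\tau}\Big\}.$$
The $i$-th maximum is attained at $y_i'$. Its derivative in $S_i$ is $-y_i'$, which is $\tau$-Lipschitz. Changing $X_j$ by $\pm1$ therefore changes $\Phi$ by at most $\pm\bar c_j+\tau d_j/2$. So each flip lowers $\Phi$ by more than $\tau/2$.

2. Choosing $\eta=y$ shows that $\Phi\ge k\varphi(y)$ always. Initially $\Phi\le k\varphi(y)+2gkN$. Hence there are at most $4\nu kN=O(mN^3)$ flips.

3. Suppose that no flip is available, and let $x=X/k$. Then
$$\Lambda(x,y')-\varphi(y')=\sum_j\big(\bar c_j^{\,+}x_j+\bar c_j^{\,-}(1-x_j)\big)\le\tau N\le g/8.$$
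For $\eta\in T$, the optimality of $y_i'$ and the identity $S_i=ks_i(x)$ give
$$-(\eta_i-y_i')s_i(x)\le\frac{(y_i'-y_i)(\eta_i-y_i')}{\tau k}\le\frac{g^2}{\tau k}=\frac g{8m}.$$
Summing over the rows yields $h(x)\le\Lambda(x,y')+g/8$, and (2) follows. □

To apply Proposition 4 to the list, we must bring its members into one cell. We do so by recolouring pairs. This technique goes back to Berge [4]; see [5] for an algorithm, [8] for signed matrices, and [21] for its use on matchings. We include the argument in the form needed here.

**Proposition 8** *Any list of $k$ vectors in $\{0,1\}^n$ can be turned into a list of $k$ such vectors that has the same sum and lies in one cell. This takes $O(mkN)$ operations.*

**Proof.**

1. Suppose that some row has load 0 in a member $z$ and load at least 2 in a member $z'$. Let $J$ be the set of coordinates where they differ. Call a row *critical* if it has no true literal outside $J$ and at least two literals on $J$. We seek an assignment on $J$ that gives each critical row both a true and a false literal there.

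2. This requirement consists of two clauses per critical row. Their matrix is balanced, since taking submatrices, repeating rows and negating rows preserve balancedness. We assign the variables gradually, keeping at least two unassigned literals in every unsatisfied clause. The all-$\frac12$ vector then satisfies the linear relaxation of the remaining clauses. By Proposition 1, any chosen unassigned variable equals 1 in some 0-1 solution. Set it to 1, and repeatedly satisfy any clause that is reduced to a single literal. These forced values agree with that solution, so no conflict arises and the invariant is restored. The whole assignment takes $O(N)$ operations.

3. On $J$, replace $z$ by this assignment and $z'$ by its complement. The sum $z+z'$ is unchanged. Every row whose two loads add up to at least 2 now has both loads positive. For every other row, the number of zero loads is unchanged. So the total number of zero loads in the list, which is at most $mk$, decreases.

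4. For each row, we record which members have load 0 and which have load at least 2. Each exchange is then found and recorded in $O(N)$ operations. When none is left, each $s_i$ is nonnegative on the whole list or nonpositive on the whole list. The list therefore lies in one cell. □

## 4 THE OPTIMIZATION ALGORITHMS

Both algorithms solve Q, and hence P by the reduction in Section 2.

**FAST ALGORITHM**

**Step 1.** Draw $v$ uniformly from $\{1,\dots,2n\}^n$. In Steps 2 to 4, let $F$ denote $2n^2+1$ times the input objective, plus $vx$. The vectors $c,u$ and the function $\varphi$ refer to this new instance.

**Step 2.** Let $y=u$, and let $g$ be the least power of two with $g\ge Nu_{\max}$.

**Step 3.** Compute a refinement $(x,y')$ of $(y,g)$ as in Section 3.1. If $g>1$, replace $(y,g)$ by $(y',g/2)$ and repeat this step.

**Step 4.** Round $x$ to a nearest 0-1 vector $z$. If $F(z)-\varphi(y')<1$, return $z$. Otherwise go to Step 1.

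**Proposition 9** *For balanced $A$, the fast algorithm returns an optimal solution of Q after $O(mN\log N\log(Nu_{\max}))$ expected arithmetic operations, square roots included. Hence P with integer weights bounded by $W$ can be solved, or shown to be infeasible, in $O(mN\log N\log(NW))$ expected operations.*

**Proof.**

1. Since $0\le vx\le2n^2$ on $B$, every optimal solution of the perturbed instance is optimal for the input. A returned $z$ satisfies $F(z)<F^*+1$, so it is optimal by integrality. Thus the algorithm never errs.

2. The initial vector $y=u$ is $g$-central. Its gap is bounded by (1), and (3) holds because $\eta\le u$ throughout $Y$. By Proposition 5, $y$ is $g$-central at every execution of Step 3. One pass through Steps 1 to 4 involves $O(\log(Nu_{\max}))$ such executions, since $n\le N$. Each costs $O(mN\log N)$ in expectation by Proposition 6.

3. By the isolation lemma, the perturbed instance has a unique optimal solution $z^*$ with probability at least $1/2$. Suppose that it does. By Proposition 1, the final $x$ is a convex combination of 0-1 points of one cell. By Proposition 4, this combination puts weight at least $3/4$ on $z^*$, and $\gamma(y')\le1/4$. So $x$ rounds to $z^*$, and the test in Step 4 succeeds. The expected number of passes is therefore at most two.

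4. For instances arising from P, we have $u_{\max}\le2(1+nW)$. □

**COMBINATORIAL ALGORITHM**

**Step 1.** Let $y=u$, and let $g$ be the least power of two with $g\ge Nu_{\max}$.

**Step 2.** Set up the list of Section 3.2 and perform flips until none is available. If $g>1$, replace $(y,g)$ by $(y',g/2)$ and repeat this step.

**Step 3.** Bring the last list into one cell by Proposition 8. Return a member on which $F$ is smallest.

**Proposition 10** *For balanced $A$, the combinatorial algorithm solves Q with $O(mN^4\log(Nu_{\max}))$ additions, subtractions and comparisons of integers of polynomial length. Hence it solves P with integer weights bounded by $W$, or shows it to be infeasible, with $O(mN^4\log(NW))$ such operations.*

**Proof.**

1. By (1) and Propositions 7 and 4, we have $\gamma(y)\le g$ at every execution of Step 2. The last execution has $g=1$. Step 3 preserves the average of the list. By Proposition 4, at least three quarters of the resulting vectors are optimal.

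2. Step 2 is executed $O(\log(Nu_{\max}))$ times, with $O(mN^3)$ flips each time. During this step it suffices to store $X$, with the convention that $z_j^t=1$ exactly when $t\le X_j$. Each flip is then found and performed in $O(N)$ operations. Step 3 costs $O(m^2N^2)$.

3. All prices and reduced costs are integer multiples of $1/\nu$, so we store them multiplied by $\nu$. Their length is $O(\log(Nu_{\max}(1+\|c\|_\infty)))$. The powers of two are generated in advance by doubling. The initial values and the thresholds $\tau d_j$ are obtained by repeated addition. A flip changes each $y_i-\tau S_i$ by $0$ or $\pm\tau$. No other arithmetic is needed. □

Both bounds depend on $\log W$, so neither algorithm is strongly polynomial as stated. Proposition 9 counts exact arithmetic operations; we have not analysed the precision that it requires. We leave open whether its bound can be attained deterministically, and whether sparse balanced problems can be solved in subquadratic time.
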